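# The Price of Ranking Before Ensembling: Evaluators, Accuracy and Rounds in Noisy Preference Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The judgments of several weak evaluators can be combined in two orders. One can add up their preference graphs and then extract a ranking, or extract a ranking from each graph and then aggregate the rankings. Hu et al. (2024) found experimentally that the first order works better. We determine the gap, up to logarithmic factors, over all ranking rules and all aggregators.

Suppose $N$ evaluators each compare every pair of $n\ge\epsilon^{-2}$ items, and each comparison is independently correct with probability $1/2+\epsilon$. Ensembling first misplaces a typical item by about $\epsilon^{-2}/N$ positions, and about $\epsilon^{-2}$ evaluators give exact recovery. We prove that the optimal error when ranking first is $\epsilon^{-2}/\sqrt N$, and that exact recovery takes $\epsilon^{-4}$ evaluators. If evaluators exchange rankings for $R$ rounds, the optimal error is $\epsilon^{-2}N^{-(1-2^{-R})}$. The lower bounds hold for arbitrary messages of the same size and unlimited computation. A polynomial-time voting procedure attains them.

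## 1 Introduction

Language models used as judges produce noisy and often cyclic pairwise preferences. A natural remedy is to consult several judges. The PGED framework of Hu et al. (2024) sums their preference graphs, removes a feedback arc set, and reads off a ranking. The alternative is to let each judge produce its own leaderboard and to merge the leaderboards by a voting rule.

Hu et al. tested this alternative with five rank aggregators and found it worse each time. They attributed the difference to information lost in turning a graph into a ranking. Their theorem concerns only the ensembled graph. It leaves open how large the loss is, and whether a better denoiser or voting rule could remove it.

We answer both questions in their noise model, with a total order as the ground truth. The loss changes the exponent at which additional evaluators help, and no choice of rules avoids it. It shrinks in a precise way if evaluators see one another's rankings and respond. The table gives the optimal rates for $n\ge\epsilon^{-2}$, without logarithmic factors.

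| Procedure | Typical displacement | Evaluators for exact recovery |
|---|---|---|
| Rank first (one round) | $\epsilon^{-2}N^{-1/2}$ | $\epsilon^{-4}$ |
| Two rounds of rankings | $\epsilon^{-2}N^{-3/4}$ | $\epsilon^{-8/3}$ |
| $R$ rounds of rankings | $\epsilon^{-2}N^{-(1-2^{-R})}$ | $\epsilon^{-2-2/(2^R-1)}$ |
| Ensemble first (known) | $\epsilon^{-2}N^{-1}$ | $\epsilon^{-2}$ |

Counting bits does not explain the gap, since one ranking can hold the entire answer. The difficulty is that the order of two adjacent items affects only their own comparison. A single evaluator cannot tell which of about $\epsilon^{-2}$ nearby items is the adjacent one, so it does not know what to preserve.

Our contributions are the following.

- We prove a lower bound for every number of rounds and every message budget (Theorem 1).
- We match it for rankings, up to logarithmic factors, with a polynomial-time procedure that aggregates by pairwise majority (Theorem 2).
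- We determine the one-round threshold for exact recovery within a factor $O(\log(1/\epsilon))$, for every message size from a ranking to a full graph (Theorem 3).
- We deduce that PGED with exact denoising is polynomially better in $1/\epsilon$ than its denoise-first variant, whichever rank aggregator the variant uses (Corollary 2).

## 2 Related Work

**Preference evaluation.** Hu et al. (2024) show that the maximum acyclic subgraph of the ensemble contains the ground truth once there are enough evaluators. Huang, Sun and Yang (2026) analyze majority votes over comparison graphs. Both pool the graphs themselves. Work on aggregating noisy rankings, such as Caragiannis, Procaccia and Shah (2016), fixes the distribution of the votes. Le Caillec et al. (2026) study the decentralized computation of given voting rules. Here both the votes and the voting rule may be designed freely.

**Noisy sorting.** With one evaluator, our model is that of Braverman and Mossel (2008). Mao, Weed and Rigollet (2018) found its minimax Kendall error when all data are in one place. They also gave a multistage algorithm for sampling with replacement, from which we take the idea of counting wins within a window.

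**Estimation with limited communication.** Our lower bound builds on the line of work that includes Zhang et al. (2013) and Shamir (2014). We use the direct-sum and transcript-factorization ideas of Bar-Yossef et al. (2004), Garg, Ma and Nguyen (2014), and Braverman et al. (2016). Bounding the value of a message through a sub-Gaussian score appears in Barnes, Han and Özgür (2020) and Acharya et al. (2023). We apply that idea to increments of a stopped likelihood-ratio martingale, which handles all possible positions of an item at once.

**Rounds of interaction.** Interaction is known to help in some learning and estimation problems (Dagan and Feldman 2020; Acharya et al. 2022). Doubly exponential schedules like ours occur in parallel selection (Valiant 1975) and batched bandits (Perchet et al. 2016). In those two settings, rounds determine which data are collected. Here all comparisons are already made, and rounds determine only what is reported. We know of no earlier bounds of this kind for noisy sorting.

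## 3 Rank-First Aggregation

We first define the class of procedures under study. We then give the three steps of our algorithm.

### 3.1 Preliminaries

**Preference graphs.** The ground truth is a bijection $\pi:V\to\{1,\dots,n\}$, where larger is better. Evaluator $i\in\{1,\dots,N\}$ holds comparisons $T^i(u,v)=-T^i(v,u)\in\{\pm1\}$. They are independent over evaluators and unordered pairs, and

$$\mathbb E\,T^i(u,v)=2\epsilon\,\mathrm{sign}(\pi(u)-\pi(v)),\qquad 0<\epsilon\le 1/4 .$$

This is the model of Hu et al. with $\delta_1=1/2-\epsilon$. The *displacement* of $u$ under an estimate $\hat\pi$ is $|\hat\pi(u)-\pi(u)|$. An ordering of a subset of $V$ is *$D$-accurate* if it correctly orders all of its pairs with $|\pi(u)-\pi(v)|>D$.

**Protocols.** In each of $R$ rounds, all evaluators simultaneously broadcast messages from finite sets. A message may depend on the sender's graph, private and public randomness, and all earlier rounds. The output $\hat\pi$ is a function of the transcript $\Pi$ and the public randomness.

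A protocol has *budget* $b\ge1$ if, for uniformly random $\pi$,

$$H(\Pi\mid\pi,\text{public randomness})\le nNb .$$

In a *ranking protocol* every message is a ranking of $V$, so the budget is $R\log n$. Ranking first is the case $R=1$. Sending a win count or an $O(\log n)$-bit rating for each item changes the budget by only a constant factor.

**Notation.** Logarithms are natural. The letters $c,C$ denote universal positive constants, and $n$ exceeds a universal constant. We write

$$\ell=\log\frac n\epsilon,\qquad k=\min\{n,\epsilon^{-2}\},\qquad \kappa=\min\Big\{n,\frac{\epsilon^{-2}}{\log(1/\epsilon)}\Big\},\qquad \alpha=2^{-R}.$$

### 3.2 Graph to Scores

Let $\tau$ order a set that contains an item $u$ and a subset $S$. Let $W$ consist of the items of $S\setminus\{u\}$ within $2D$ positions of $u$ in $\tau$. An evaluator with graph $T$ estimates the number of items of $S$ below $u$ by

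$$\mathrm{Count}(u,S,\tau,D)=\big|\{v\in S\setminus W: v\text{ is below }u\text{ in }\tau\}\big|+\sum_{v\in W}\Big(\frac12+\frac{T(u,v)}{4\epsilon}\Big).$$

In the first round there is no shared ordering $\tau$, so each evaluator builds its own. Put $L=\lceil\log_2\log_2 n\rceil$ and $D_*=C_0L^2\ell/\epsilon^2$. The procedure $\mathrm{Local}(T)$ returns a score $x(u)$ for every item. If $n\le 2D_*$, it returns $x(u)=1+\mathrm{Count}(u,V,\tau,n)$ for an arbitrary fixed $\tau$. Otherwise it does the following.

1. Assign each item independently and uniformly to a class $V_{g,t}$, with $g\in\{1,2,3\}$ and $1\le t\le L$. Let $V_g=\bigcup_tV_{g,t}$. Set $B_0=n$ and $B_t=\sqrt{D_*B_{t-1}}$.
2. For each $g$, start from a fixed ordering $\tau$ of $V$. For $t=1,\dots,L$, compute $\mathrm{Count}(u,V_{g,t},\tau,B_{t-1})$ for the remaining items outside $V_{g,t}$. Then delete $V_{g,t}$ and reorder by these counts. This ends with an ordering $\tau^g$ of $V\setminus V_g$.
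3. For $u\in V_e$, return $x(u)=1+\sum_{f=1}^3\mathrm{Count}(u,V_f,\tau^{g(e,f)},2D_*)$, where $g(e,f)\notin\{e,f\}$.

### 3.3 Scores to Ranking

Given scores $x$ and a width $K$, the evaluator draws one uniform $U\in[0,1]$. It sorts the items by $\lfloor x(u)/K+U\rfloor$ and breaks ties uniformly at random. This randomized rounding makes the expected vote on a close pair linear in its score difference.

### 3.4 Rank Ensemble

Given $N'$ rankings, we take the majority on each pair and sort the items by their number of majority wins. If $N'<C_2\ell$, we return the first ranking instead. The constants $C_0,C_1,C_2$ in this section are sufficiently large.

> **Algorithm 1: Ranking in $R$ rounds**
>
> 1. Form $R$ disjoint batches of $N'=\lfloor N/R\rfloor$ evaluators. Set $D_0=\min\{n,2D_*\}$.
> 2. For $j=1,\dots,R$:
>    - Set $K_j=C_1\sqrt{D_{j-1}\ell}/\epsilon$ and $D_j=2K_j\sqrt{C_2\ell/N'}$.
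>    - Each evaluator in batch $j$ computes scores. It uses $\mathrm{Local}$ if $j=1$, and $x(u)=1+\mathrm{Count}(u,V,\tau_{j-1},D_{j-1})$ otherwise.
>    - It broadcasts the ranking of Section 3.3 with width $K_j$. Evaluators in other batches send a fixed ranking, which is ignored.
>    - Combine the batch's rankings into $\tau_j$ as in Section 3.4.
> 3. Return $\tau_R$.

## 4 Theoretical Analysis

The optimal displacement after $R$ rounds of rankings is governed by

$$\Psi_R=\min\big\{n,\ k^{\alpha}(N\epsilon^2)^{\alpha-1}\big\}.$$

**Theorem 1 (Lower bound).** *Consider any $R$-round protocol with budget $b$, and let*

$$\Phi=\min\big\{n,\ \kappa^{\alpha}(bN\epsilon^2)^{\alpha-1}\big\}.$$

*If $\Phi\ge C$, then for independent uniformly random $\pi$ and $u$,*

$$\mathbb P\big(|\hat\pi(u)-\pi(u)|\ge c\,\Phi\big)\ge 1/8 .$$

*For ranking protocols, $\Phi\ge\Psi_R/(R\ell)$.*

**Theorem 2 (Upper bound).** *Let $1\le R\le\min\{N,\log n\}$. Algorithm 1 is a polynomial-time $R$-round ranking protocol. For every $\pi$, with probability at least $1-1/n$, every item has displacement at most $CR\ell^2\,\Psi_R$.*

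The proofs are in Appendices A and B. Say that a protocol achieves *exact recovery* if $\mathbb P(\hat\pi=\pi)\ge0.9$ for every $\pi$. By Theorem 1 this requires $\Phi<C$. By Theorem 2 it holds once $CR\ell^2\Psi_R<1$. Solving both conditions for $N$ gives the following.

**Corollary 1.** *For $R\le\log n$, the least number $N_R$ of evaluators with which an $R$-round ranking protocol achieves exact recovery satisfies*

$$\frac{c}{R^2\ell^2}\cdot\frac{k^{1/(2^R-1)}}{\epsilon^2}\ \le\ N_R\ \le\ CR^2\ell^4\cdot\frac{k^{1/(2^R-1)}}{\epsilon^2}.$$

For example, let $\epsilon=n^{-\beta}$ with $\beta>0$ fixed. For each fixed $R$, one more round saves a polynomial factor in evaluators. To come within a polylogarithmic factor of ensembling first, $(1+o(1))\log_2\log n$ rounds are necessary and sufficient.

For one round we can determine the dependence on $\log n$ and on the message size.

**Theorem 3 (One round).** *Exact recovery in one round with budget $b$ requires*

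$$N\ge c\,\frac{\log n}{\epsilon^2}\Big(1+\frac\kappa b\Big).$$

*Conversely, suppose $e^{nb}\ge n!$. Then exact recovery is possible in one round, with messages taking at most $e^{nb}$ values, whenever*

$$N\ge C\,\frac{\log n}{\epsilon^2}\Big(1+\frac kb\Big).$$

The proof is in Appendix C. Its protocol uses messages as codes and is not claimed to be efficient.

The threshold for ranking first is therefore $(\log n+k)/\epsilon^2$, within a factor $O(\log(1/\epsilon))$. For very weak evaluators, where $\kappa=n$, it is $\Theta(n/\epsilon^2)$, against $\Theta(\log n/\epsilon^2)$ for ensembling first. In general, a summary that preserves the ensemble-first threshold up to constants needs $\Omega(n\kappa)$ bits.

## 5 Case Study

We now compare PGED with the variant that Hu et al. call "w/o ensemble". As in their theorem, denoising means computing an exact maximum acyclic subgraph. Their descendant-count rule then returns a topological order of that subgraph.

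**Corollary 2.** *Let $n\ge\epsilon^{-2}$ and let $\pi$ be uniformly random.*

1. *Ensembling and then denoising has expected mean displacement at most $C\log(1/\epsilon)/(N\epsilon^2)$ for $N\le\epsilon^{-2}$. It achieves exact recovery when $N\ge C\log n/\epsilon^2$.*
2. *Denoising each graph and then applying any rank aggregator has expected mean displacement at least $c/(\epsilon^2\log(1/\epsilon)\sqrt N)$, whenever this quantity is at least $1$. Exact recovery requires $N\ge c\log n/(\epsilon^4\log^2(1/\epsilon))$.*

The proof is in Appendix D. This separation persists for fixed small $\epsilon$ as $n\to\infty$. The reason is that a well-denoised ranking stays close to the truth. Given the truth, it has entropy only $O(\log(1/\epsilon))$ per item, and this conditional entropy is what our lower bounds charge.

## 6 Conclusion

Reducing each preference graph to a ranking slows the optimal gain from additional evaluators from $1/N$ to $1/\sqrt N$. No denoiser or voting rule repairs this. Feedback does, and each further round halves the remaining gap in the exponent. Closing the logarithmic gaps and treating evaluators with correlated errors remain open.

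## Appendix A: Proof of Theorem 1

For finite measures write $h^2(p,q)=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$. We use three standard facts:

- $\mathrm{TV}\le h$ for probability measures.
- $h^2$ is subadditive over products of probability measures.
- $h^2(p+p',q+q')\le h^2(p,q)+h^2(p',q')$.

Set $k_0=2^{-14}\kappa$ and $\eta=\epsilon^{16}$. An *$r$-cell* is a set $\{tr,\dots,tr+r-1\}$ with $t$ a nonnegative integer.

### A.1 One message about a change point

Fix an integer $m\le k_0$. For $0\le s<m$, let $P_s$ be the product law on $X\in\{\pm1\}^{m-1}$ with $\mathbb EX_t=2\epsilon$ for $t\le s$ and $\mathbb EX_t=-2\epsilon$ for $t>s$. Define

$$Z_s=\frac{dP_s}{dP_0}=\prod_{t\le s}\frac{1+2\epsilon X_t}{1-2\epsilon X_t},\qquad \mathcal G=\{1/2\le Z_t\le2\text{ for all }t\}.$$

We have $\log Z_t=\lambda(X_1+\dots+X_t)$ with $0<\lambda\le8\epsilon$. Under any $P_s$, its mean has absolute value at most $16\epsilon^2m<0.1$. Hoeffding's maximal inequality gives

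$$P_s(\mathcal G^c)\le2\exp\big(-1/(512\epsilon^2m)\big)\le\eta. \tag{1}$$

**Lemma 1.** *Let $Q(w\mid x)$ be any channel. When $X\sim P_s$, let $p_s$ be its output law and $I_s$ the mutual information between input and output. Let $r$ divide $m$. Choose a uniform $r$-cell in $\{0,\dots,m-1\}$ and two independent uniform points $s,s'$ in it. Then for every fixed $a\in\{0,\dots,m-1\}$,*

$$\mathbb E\,h^2(p_s,p_{s'})\le C\big(\epsilon^2r^2I_a/m+\eta\big).$$

*Proof.* Let $\tilde Z$ be $Z$ stopped when it first leaves $[1/2,2]$. Under $P_0$ it is a martingale with increments bounded by $16\epsilon$.

Put $q_s(w)=\mathbb E_s[\mathbf 1_{\mathcal G}Q(w\mid X)]$. For $q_0(w)>0$, define the probability measure

$$\nu_w(x)=\mathbf 1_{\mathcal G}(x)\,Q(w\mid x)P_0(x)/q_0(w).$$

Since $Z=\tilde Z$ on $\mathcal G$,

$$q_s(w)=q_0(w)\,\mathbb E_{\nu_w}\tilde Z_s\ge q_0(w)/2. \tag{2}$$

On $\mathcal G$ we have $P_0\le2P_a$. Together with $\log y\le y-1$ and (1), this gives

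$$\sum_wq_0(w)\,\mathrm{KL}(\nu_w\|P_0)=\mathbb E_0\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(Q(\cdot\mid X)\|p_a)\big]+\sum_wq_0(w)\log\frac{p_a(w)}{q_0(w)}\le2I_a+\eta. \tag{3}$$

Fix an offset $0\le o<r$. Let $\Delta$ be the vector with entries $\Delta_t=\tilde Z_{tr+o}-\tilde Z_{tr}$ for $0\le t<m/r$. These entries sum disjoint sets of at most $r$ martingale increments. Hence, for every vector $\theta$,

$$\log\mathbb E_0e^{\langle\theta,\Delta\rangle}\le128\epsilon^2r\|\theta\|^2 .$$

The variational formula for relative entropy gives $\langle\theta,\mathbb E_\nu\Delta\rangle\le\mathrm{KL}(\nu\|P_0)+128\epsilon^2r\|\theta\|^2$ for any $\nu$. Optimizing over $\theta$,

$$\|\mathbb E_\nu\Delta\|^2\le512\epsilon^2r\,\mathrm{KL}(\nu\|P_0). \tag{4}$$

Now use $(\sqrt y-\sqrt{y'})^2\le(y-y')^2/(y+y')$ with (2), (4) and (3):

$$\sum_th^2(q_{tr+o},q_{tr})\le\sum_wq_0(w)\|\mathbb E_{\nu_w}\Delta\|^2\le512\epsilon^2r(2I_a+\eta).$$

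Let $\bar s$ be the first point of the cell of $s$. Each $p_s-q_s$ is a measure of mass at most $\eta$. Summing over offsets and dividing by $m$ therefore gives

$$\mathbb E\,h^2(p_s,p_{\bar s})\le512\epsilon^2r^2(2I_a+\eta)/m+2\eta .$$

The lemma follows from $\epsilon^2r^2/m\le1$ and the triangle inequality for $h$. ∎

### A.2 Reduction to one item

Let $z$ consist of the random item $u$, the true order of the other items, and the public randomness. The *slot* $s=\pi(u)-1$ is uniform on $\{0,\dots,n-1\}$ and independent of $z$.

Let $T^i_u$ denote the comparisons of evaluator $i$ that involve $u$. Define $J(z,s)=\sum_iI(\Pi;T^i_u)$, computed at the given values of $z$ and $s$.

For fixed $\pi$ and public randomness, all comparisons are independent, and each belongs to exactly two of the sets $T^i_u$. Write $T$ for the whole collection. Then $\sum_{i,u}H(T^i_u)=2H(T)$, while Shearer's inequality gives $\sum_{i,u}H(T^i_u\mid\Pi)\ge2H(T\mid\Pi)$. Thus $\sum_{i,u}I(\Pi;T^i_u)\le2H(\Pi)$, and so $\mathbb EJ\le2Nb$.

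Given $r_0\le n$, we will condition on $s$ lying in an $r_0$-cell contained in $\{0,\dots,n-1\}$. This event has probability at least $1/2$. Under the conditioning,

$$\mathbb E\,J(z,s)\le4Nb. \tag{5}$$

### A.3 The effect of one round

Let $k_0\ge r_0\ge r_1\ge\dots\ge r_R\ge2$ be powers of two, and condition as above. Write $\Pi^j_s$ for the law of the first $j$ rounds given $z$ and slot $s$. Define

$$d_j=\mathbb E\,\mathrm{TV}(\Pi^j_s,\Pi^j_{s'}),$$

where $s'$ is drawn uniformly from the $r_j$-cell of $s$. Note that $d_0=0$.

**Lemma 2.** *For a universal constant $C_3\ge1$,*

$$d_j\le2d_{j-1}+\sqrt{C_3bN\epsilon^2\,r_j^2/r_{j-1}}+\sqrt{C_3N\eta}.$$

*Proof.* Fix $z$, and let $y$ be a transcript of $j-1$ rounds. Let $g_{i,s}(y)$ be the probability that evaluator $i$, with data drawn under slot $s$, sends all its messages in $y$ when shown the preceding rounds of $y$. Let $g_{i,s}(y,w)$ be the probability that it does so and then sends $w$.

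By independence of the evaluators, $\Pi^{j-1}_s(y)=\prod_ig_{i,s}(y)$. Given $y$, round $j$ has the product law

$$M_s(\cdot\mid y)=\bigotimes_iM_{i,s}(\cdot\mid y),\qquad M_{i,s}(w\mid y)=\frac{g_{i,s}(y,w)}{g_{i,s}(y)}.$$

The data have full support under every slot, so the same transcripts are possible under every slot.

Draw a reference slot $a$ uniformly from the $r_{j-1}$-cell of $s$. Each of $(s,a)$ and $(s',a)$ has the law of the pair defining $d_{j-1}$. Replacing both $\Pi_s^{j-1}$ and $\Pi_{s'}^{j-1}$ by $\Pi_a^{j-1}$ gives

$$d_j\le2d_{j-1}+\mathbb E\,\mathbb E_{y\sim\Pi^{j-1}_a}\mathrm{TV}\big(M_s(\cdot\mid y),M_{s'}(\cdot\mid y)\big). \tag{6}$$

Fix the $r_{j-1}$-cell, the slot $a$ and an evaluator $i$. As the slot varies within this cell, only $r_{j-1}-1$ comparisons of evaluator $i$ change their law. Call them $X$. After shifting indices, they follow the model of Section A.1 with $m=r_{j-1}$.

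Define a channel with input $X$ as follows. Generate all other comparisons of all evaluators under slot $a$, and run the protocol. Output $y$ and the round-$j$ message $w$ of evaluator $i$. When $X\sim P_s$, the output law is

$$p_{i,s}(y,w)=\Pi^{j-1}_a(y)\,g_{i,s}(y,w)/g_{i,a}(y).$$

When $X\sim P_a$, this is a true execution under slot $a$. By data processing, the informations $I_a$ of these $N$ channels sum to at most $J(z,a)$.

Next, observe that

$$g_{i,s}(y)/g_{i,a}(y)=\mathbb E_a[Z_s/Z_a\mid y]\ge\mathbb P_a(\mathcal G\mid y)/4.$$

By (1) and Markov's inequality, this ratio is at least $1/8$ outside a set of $\Pi_a^{j-1}$-probability $2\eta$.

For nonzero Euclidean vectors, $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$. Apply this to $\sqrt{g_{i,s}(y,\cdot)}$ and $\sqrt{g_{i,s'}(y,\cdot)}$, and use $h^2\le2$ on the exceptional set. We obtain

$$\mathbb E_{y\sim\Pi_a^{j-1}}h^2\big(M_{i,s}(\cdot\mid y),M_{i,s'}(\cdot\mid y)\big)\le32\,h^2(p_{i,s},p_{i,s'})+4\eta .$$

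Given the $r_{j-1}$-cell, $(s,s')$ is independent of $a$, so Lemma 1 applies with $r=r_j$. Sum over $i$, and use (5) for $a$, which has the same law as $s$. This yields

$$\mathbb E\,\mathbb E_y\,h^2(M_s,M_{s'})\le C_3\big(bN\epsilon^2r_j^2/r_{j-1}+N\eta\big).$$

Substituting into (6), with $\mathrm{TV}\le h$ and Jensen's inequality, proves the lemma. ∎

### A.4 Choice of scales

Let $\sigma$ be the least power of two that is at least $C_3bN\epsilon^2$. Let $Y$ be the greatest power of two that is at most $(k_0\sigma)^\alpha$. Negative exponents are allowed. Then $Y/\sigma\ge c\Phi$.

We will find a power of two $r\ge c\Phi$, with $r\ge2$, such that two independent slots in the same $r$-cell give transcripts at expected total variation distance at most $1/4$.

*Case $Y\ge16$.* Set

$$r_j=2^{-12}\,16^{-(R-j)}\,Y^{2^{R-j}}/\sigma\qquad(0\le j\le R).$$

These are nonincreasing powers of two with $r_0\le k_0$. Also $r_R=2^{-12}Y/\sigma\ge c\Phi$, which is at least $2$ because $\Phi\ge C$. Since $\sigma r_j^2/r_{j-1}=2^{-8}16^{-(R-j)}$, Lemma 2 gives

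$$d_R\le\sum_{j=1}^R2^{R-j}\Big(\frac{4^{-(R-j)}}{16}+\sqrt{C_3N\eta}\Big)\le\frac18+2^R\sqrt{C_3N\eta}.$$

From $r_R\ge2$ we get $\sigma\le Y\le\sqrt{k_0\sigma}$, so $\sigma\le k_0\le\epsilon^{-2}$. Hence $C_3N\le\epsilon^{-4}$ and $2^R\le Y^{2^R}\le k_0\sigma\le\epsilon^{-4}$. The last term is therefore at most $\epsilon^2\le1/16$. Take $r=r_R$.

*Case $Y<16$.* Here $\Phi\le C\min\{n,1/(N\epsilon^2)\}$. Let $r$ be the greatest power of two that is at most $\min\{n,c/(N\epsilon^2)\}$, and condition as in Section A.2 with $r_0=r$. Two slots in one $r$-cell give laws of the entire data with relative entropy at most $CN\epsilon^2r$. For small $c$, Pinsker's inequality bounds their distance by $1/4$.

*Conclusion.* In either case, let $s'$ be uniform in the $r$-cell of $s$. Given $z$ and the cell, a transcript generated under $s'$ is independent of $s$. An estimate computed from it misses $s$ by at least $r/4$ with probability at least $1/2$. With the true transcript this probability is at least $1/4$. Removing the conditioning leaves $1/8$.

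The last assertion of the theorem follows from $\kappa\ge k/\ell$ and $b=R\log n\le R\ell$. ∎

## Appendix B: Proof of Theorem 2

Let $\omega=\epsilon/n=e^{-\ell}$. Here "with high probability" means with probability at least $1-\omega^{10}$. The constants are large enough to absorb the union bounds within each lemma.

**Lemma 3.** *Suppose $\tau$ is a fixed $D$-accurate ordering. Then $\mathrm{Count}(u,S,\tau,D)$ has mean $|\{v\in S:\pi(v)<\pi(u)\}|$. It deviates from its mean by more than $t$ with probability at most $2\exp(-2\epsilon^2t^2/D)$.*

*Proof.* Suppose $\tau$ places $v$ above $u$ although $\pi(v)<\pi(u)$. Then $\pi(v)\ge\pi(u)-D$. Any item placed between them has true rank in $[\pi(u)-D,\pi(v)+D]$. At most $2D$ items other than $u$ have rank within $D$ of $\pi(u)$, so $v$ is within $2D$ positions of $u$. The opposite inversion is symmetric.

Thus all items of $S$ outside $W$ are counted correctly. Each of the at most $4D$ terms from $W$ has mean $\mathbf 1\{\pi(v)<\pi(u)\}$ and range $1/(2\epsilon)$. Apply Hoeffding's inequality. ∎

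Call random scores $x$ *$K$-reliable* if they satisfy three conditions:

- $|x(u)|\le4/\omega$ always, for every $u$.
- $|\mathbb Ex(u)-\pi(u)|\le\omega^2$ for every $u$.
- $\max_u|x(u)-\pi(u)|\le K/8$ with high probability.

**Lemma 4.** *The scores $\mathrm{Local}(T)$ are $K_1$-reliable.*

*Proof.* Each count has absolute value at most $1/\omega$. If $n\le2D_*$, the claim follows from Lemma 3, because every ordering is $n$-accurate.

Otherwise, by a Chernoff bound, with high probability every interval of $d\ge CL\ell$ consecutive true ranks contains at least $d/(6L)$ items of every class. Condition on such an assignment and fix $g$. We show by induction that the ordering after step $t$ is $B_t$-accurate with high probability.

Step $t$ uses only comparisons between $V_{g,t}$ and items not yet deleted. Earlier steps used none of these. By Lemma 3, all counts in step $t$ have error at most $C\sqrt{B_{t-1}\ell}/\epsilon$. Since $B_t\ge D_*$, two remaining items at distance greater than $B_t$ have true counts that differ by at least

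$$\frac{B_t}{12L}=\frac{\sqrt{C_0B_{t-1}\ell}}{12\epsilon}.$$

For large $C_0$ this exceeds twice the error, which completes the induction.

Since $B_L=D_*(n/D_*)^{2^{-L}}\le2D_*$, the ordering $\tau^g$ is $2D_*$-accurate with high probability. Given the classes, it is independent of all comparisons within $V\setminus V_g$. So whenever it is accurate, Lemma 3 applies conditionally to each final count that uses it.

The three true counts for $u$ sum to $\pi(u)-1$. The score error is therefore at most $K_1/8$ with high probability. The failure events contribute bias at most $6\omega^{-1}\omega^{10}\le\omega^2$. ∎

**Lemma 5.** *Suppose $N'$ evaluators have independent $K$-reliable scores and report as in Section 3.3 with width $K$. With high probability, the ranking of Section 3.4 is $2D'$-accurate, where $D'=K\sqrt{C_2\ell/N'}$.*

*Proof.* Let $d=\pi(u)-\pi(v)\ge1$ and $\Delta=x(u)-x(v)$. Encode a vote for $u$ as $+1$ and a vote for $v$ as $-1$. Given $x$, the expected vote is $\phi(\Delta/K)$, where $\phi$ clips its argument to $[-1,1]$.

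If $d\le K/2$, then $|\Delta|\le K$ with high probability. Hence

$$K\,\mathbb E\phi(\Delta/K)\ge d-2\omega^2-8\omega^9\ge d/2.$$

If $d>K/2$, then $\Delta\ge K/4$ with high probability, so $\mathbb E\phi(\Delta/K)\ge1/8$. In both cases the expected vote is at least $\min\{d/K,1\}/8$.

Suppose $N'\ge C_2\ell$. By Hoeffding's inequality, with high probability the majority is correct on all pairs with $d>D'$. Each item's number of majority wins is then within $D'$ of $\pi(u)-1$, so sorting by wins is $2D'$-accurate.

If $N'<C_2\ell$, a single report is $2K$-accurate with high probability, and $K\le D'$. ∎

*Proof of Theorem 2.* By Lemmas 4 and 5, $\tau_1$ is $D_1$-accurate with high probability. For $j>1$, the data of batch $j$ are independent of $\tau_{j-1}$. Given that $\tau_{j-1}$ is $D_{j-1}$-accurate, Lemma 3 shows that the batch's scores are $K_j$-reliable. Lemma 5 then shows that $\tau_j$ is $D_j$-accurate. The total failure probability is at most $R\omega^{10}\le1/n$.

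The recursion has the form $D_j=\sqrt{AD_{j-1}}$ with $A\le CR\ell^2/(N\epsilon^2)$. Also $D_0\le Ck\ell^2$, since $L^2\le C\ell$. Therefore

$$D_R=A^{1-\alpha}D_0^\alpha\le CR\ell^2\,k^\alpha(N\epsilon^2)^{\alpha-1}.$$

A $D$-accurate ranking displaces no item by more than $\min\{n,D\}$. All steps are counts and sorts, so the running time is polynomial in $n$ and $N$. ∎

## Appendix C: Proof of Theorem 3

**Lower bound.** Let $m$ be the greatest power of two that is at most $\max\{k_0,2\}$. Let $O$ be the set of odd slots in $m$-cells contained in $\{0,\dots,n-1\}$, so $|O|\ge n/4$.

Draw $\pi$ and $s\in O$ independently and uniformly. Let $\pi^s$ exchange the items in slots $s-1$ and $s$. Let $\mathcal K$ be the expected relative entropy of the transcript under $\pi^s$ with respect to the transcript under $\pi$, given the public randomness.

Run the protocol with truth $\pi^s$. Given $\pi$, exact recovery identifies $s$. The conditional mutual information between $s$ and the transcript is at most $\mathcal K$. Fano's inequality therefore gives $\mathcal K\ge c\log n$.

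The exchange alters one comparison per evaluator, so $\mathcal K\le CN\epsilon^2$. This proves $N\ge c\log n/\epsilon^2$, which is enough when $k_0<2$.

Now let $k_0\ge2$. In one round the messages are independent given the truth and the public randomness. For each message, the likelihood ratio between $\pi^s$ and $\pi$ lies in $[1/3,3]$. Its relative entropy is thus at most a constant times $h^2$.

Take $u$ to be the item in slot $s$ of $\pi$, so that the exchange moves $u$ to slot $s-1$. Apply Lemma 1 with $r=2$, average over $a$ in the $m$-cell, and use (5):

$$\mathcal K\le C(bN\epsilon^2/m+N\eta)\le C\,bN\epsilon^2/\kappa .$$

Hence $N\ge c\kappa\log n/(b\epsilon^2)$. The two bounds together give the claim.

**Upper bound.** We use Theorem 1 of Mao, Weed and Rigollet (2018). Suppose each pair among $n'$ items is observed once with probability $p$, and observations are correct with probability $1/2+\epsilon\le3/4$. The theorem gives an estimator whose expected number of inversions is at most $C\min\{n'/(p\epsilon^2),n'^2\}$. Total displacement is at most twice the number of inversions.

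*Coarse positions.* Each evaluator draws $a$ uniformly from $\{0,\dots,n\}$. It adds $a$ dummy items below $V$ and $n-a$ above, and simulates their comparisons. It holds out each pair independently with probability $1/2$. It relabels the $2n$ items at random and runs the estimator on the remaining pairs, obtaining positions $\rho$.

Because of the relabeling, the expected displacement of an item depends only on its true rank among the $2n$ items. Averaging over $a$ gives $\mathbb E|\rho(u)-a-\pi(u)|\le Ck$ for every $u\in V$. Choose an integer $D$ of order $k$ such that this error exceeds $D$ with probability at most $1/20$.

*Message.* For each evaluator, public randomness selects a uniform set $S$ of $\lfloor n/8\rfloor$ items. It also selects a uniform set $F\subseteq\{1,\dots,6D\}$ of size $\min\{\lfloor b\rfloor,6D\}$.

The evaluator sends $\rho(u)$ for each $u\in S$. For each $u\in S$ and $f\in F$, it sends $T(u,v)$ if some $v\in S$ has $\rho(v)=\rho(u)+f$ and that pair was held out. Otherwise it sends $0$.

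The assumption $e^{nb}\ge n!$ gives $b\ge\frac12\log n$. The logarithm of the number of messages is thus at most $\frac n8(\log2n+b\log3)\le nb$.

*Decoding.* For a pair $u,v$, consider the evaluators whose set $S$ contains both items. If more than half have $\rho(u)>\rho(v)+2D$, declare $u$ better, and symmetrically for $v$. Otherwise take the majority of the reported comparisons of the pair. Return the resulting order if it is transitive, and any ranking otherwise.

The event $\rho(u)>\rho(v)+2D$ has probability at most $0.1$ when $\pi(u)<\pi(v)$. It has probability at least $0.9$ when $\pi(u)>\pi(v)+4D$. So, except with probability $Ce^{-cN}$ per pair, the first rule makes no wrong declaration and settles every pair at distance greater than $4D$.

A pair at distance at most $4D$ is held out and has $|\rho(u)-\rho(v)|\le6D$ with probability at least $0.4$. Each evaluator therefore reports its comparison with probability at least $c\min\{1,b/k\}$. Whether the comparison is reported is independent of its value. The majority of these reports fails with probability at most $\exp(-cN\epsilon^2\min\{1,b/k\})$. A union bound over pairs completes the proof. ∎

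## Appendix D: Proof of Corollary 2

Every topological order of a maximum acyclic subgraph maximizes the total weight of forward arcs. Let $N\le\epsilon^{-2}$ and put $y=1/(N\epsilon^2)$.

By Hoeffding's inequality, a ranking with $d$ inversions ties or beats $\pi$ on the ensemble with probability at most $e^{-2d/y}$. A ranking is determined by its inversion table, which consists of $n$ nonnegative integers with sum $d$. So at most $\binom{n+d}{n}\le(e(1+d/n))^n$ rankings have $d$ inversions.

For $d\ge Cny\log(1/\epsilon)$, the product of these two bounds is at most $e^{-d/y}\le e^{-Cn}$. The expected number of inversions is therefore $O(ny\log(1/\epsilon))$, which gives the displacement bound in part 1.

If $N\ge C\log n/\epsilon^2$, all pairwise majorities are correct with probability at least $0.9$. Then $\pi$ is the unique optimal order. This completes part 1.

For part 2, apply the inversion bound with $N=1$. The entries of each evaluator's inversion table have average mean at most $C\epsilon^{-2}\log(1/\epsilon)$. A nonnegative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$. By subadditivity and concavity, each reported ranking has entropy at most $Cn\log(1/\epsilon)$ given $\pi$.

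The procedure is thus a one-round protocol with budget $b=C\log(1/\epsilon)$. Since $n\ge\epsilon^{-2}$, we have $\kappa=\epsilon^{-2}/\log(1/\epsilon)$. Theorems 1 and 3 give the two claims. ∎

## Appendix E: Limitation

The lower bounds apply to any model that contains ours, including the general acyclic model of Hu et al. The upper bounds assume a total order, independent errors and a common known $\epsilon$.

The gap depends on the noise model. Under Bradley–Terry noise, for example, win counts are sufficient statistics, so reporting them loses nothing.

We have not optimized constants and report no experiments. The results describe scaling laws and do not predict the size of the effect for ten responses and three judges.
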